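\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\sign}{{\rm sign}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\eop}{\hspace*{\fill} $\nabla$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{rem}{Remark}[section]
\begin{document}

\title{{\bf A Short Stability Proof for Adaptive Output Tracking with an
Uncertain Reference Model System}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Tao's theorem on signal
boundedness and asymptotic output tracking for four adaptive controllers
that follow an unknown reference model system. The assumptions are his. The
plant is linear, single-input single-output, stabilizable, detectable and
minimum phase, with known order, relative degree and high frequency gain
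sign. The linear reference system has the same order, bounded signals and
no smaller relative degree. The proof measures every signal against one
quantity, the running maximum of the plant state, and bounds that quantity
by averaging the state over a short time window. One argument covers state
feedback and output feedback, every relative degree and all initial
conditions.
\end{abstract}

\bigskip
{\bf Keywords}: Model reference adaptive control, minimum phase systems,
output tracking, signal boundedness, uncertain reference system.

\section{Problem Description}
Let the plant and the reference model system be
\begin{align}
\dot{x}(t) &= A x(t) + b u(t), & y(t) &= c x(t), \label{plant}\\
\dot{x}_m(t) &= A_m x_m(t) + b_m u_m(t), & y_m(t) &= c_m x_m(t), \label{ref}
\end{align}
with states $x, x_m \in \Rr^n$, scalar inputs and outputs, and unknown
constant matrices. Denote by $n^* \geq 1$ the relative degree of
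$G(s) = c(sI-A)^{-1}b$, and by $k_p = cA^{n^*-1}b \neq 0$ its high
frequency gain. The aim is to keep all signals bounded and to drive
$e = y - y_m$ to zero, with no derivative of $y_m$ being measured.

\bigskip
{\bf The four adaptive control schemes}. Tao \cite{t24a} proposed the
following controllers. Take monic stable polynomials $P_m(s)$, $\Lambda(s)$
and $\Lambda_e(s)$ of degrees $n^*$, $n-1$ and $n-1$. With
$a(s) = [1,s,\ldots,s^{n-2}]^T$, form
\begin{equation}
\omega_1 = \frac{a(s)}{\Lambda(s)}[u],\;\;
\omega_2 = \frac{a(s)}{\Lambda(s)}[y],\;\;
\omega_{u_m} = \frac{a(s)}{\Lambda_e(s)}[u_m],\;\;
\omega_{y_m} = \frac{a(s)}{\Lambda_e(s)}[y_m]
\label{filters}
\end{equation}
(these signals are absent if $n=1$). The control law is
\begin{equation}
u(t) = \theta^T(t)\omega(t), \qquad \omega = [\omega_p^T, \omega_r^T]^T,
\label{control}
\end{equation}
and the four schemes arise from two independent choices:
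\begin{align*}
\omega_p &= x &&\mbox{or}& \omega_p &= [\omega_1^T,\omega_2^T,y]^T,\\
\omega_r &= [x_m^T,u_m]^T &&\mbox{or}&
\omega_r &= [\omega_{u_m}^T,\omega_{y_m}^T,y_m,u_m]^T.
\end{align*}
With $W_m(s) = 1/P_m(s)$, the auxiliary signals are
\begin{gather}
\zeta = W_m(s)[\omega], \qquad \eta = W_m(s)[u], \qquad
\xi = \theta^T\zeta - \eta, \label{aux1}\\
\epsilon = e + \rho\,\xi, \qquad m = \sqrt{1+\zeta^T\zeta+\xi^2},
\label{aux2}
\end{gather}
and, for gains $\Gamma = \Gamma^T > 0$ and $\gamma > 0$, the parameters
evolve by
\begin{equation}
\dot{\theta} = -\frac{\Gamma\,\sign[k_p]\,\zeta\,\epsilon}{m^2}, \qquad
\dot{\rho} = -\frac{\gamma\,\xi\,\epsilon}{m^2}.
\label{law}
\end{equation}
Each filter is implemented in companion form and may start from any state.

\bigskip
{\bf The stability analysis problem}. The main theorem of \cite{t24a}
(Theorem 5.1 there) says that each scheme achieves the stated aim. Its
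proof turns the state feedback schemes into output feedback schemes by a
fictitious observer, and then appeals to the small-gain analysis of model
reference adaptive control (MRAC) in \cite[pages 216--218]{t03}. Our
problem is to prove the theorem directly, using no result from adaptive
control theory. It appears below as Theorem \ref{main}.

\section{Technical Background}
This section lists the assumptions and the linear system facts to be used,
and places the proof among the earlier ones. The assumptions of
\cite{t24a} are as follows.

\begin{description}
\item[] {\bf Assumption (A1)}: The plant (\ref{plant}) is stabilizable and
detectable, the zeros of $G(s)$ have negative real parts, and $n^*$ and
$\sign[k_p]$ are available for the design.
\item[] {\bf Assumption (A2)}: The reference system (\ref{ref}) has
relative degree at least $n^*$, and its state $x_m$, its output $y_m$ and
its (Lebesgue measurable) input $u_m$ are bounded.
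\end{description}
In \cite{t24a} the reference system is also taken to be stabilizable and
detectable, which we do not need.

\bigskip
{\bf Linear system background}. We write $D = d/dt$ and use $|\cdot|$ for
the Euclidean norm. Constants may depend on the trajectory under study but
never on $t$. Differential equations with constant coefficients are read in
the sense of distributions, so that polynomials in $D$ can be applied to
them freely. (If $u_m$ is smooth, all derivatives are classical.)

A polynomial $p(s)$ is {\it stable} if it has no root with nonnegative real
part; nonzero constants are included. We call $\delta$ a {\it transient} if
$p(D)\delta = 0$ for some stable $p(s)$. Such an equation has only its
classical solutions \cite[Section 3.1]{h83}, so transients decay
exponentially. Subtracting the variation-of-constants solution from a
solution of a forced equation gives the following familiar statement.

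\begin{fact}
\label{filt}
Let $p(D)v = L(D)f$ on an interval starting at $t_0$, where $p(s)$ is
stable and $L(s)$ is a polynomial matrix with $\deg L \leq \deg p$. Let $v$
be continuous, and let $f$ be measurable and locally bounded, and
continuous if $\deg L = \deg p$. Then
\begin{equation}
v(t) = g_0 f(t) + \int_{t_0}^t g(t-\tau) f(\tau)\,d\tau + \delta(t),
\label{voc}
\end{equation}
where $g_0 = \lim_{s\to\infty} L(s)/p(s)$, $g$ is the exponentially
decaying impulse response of $L(s)/p(s) - g_0$, and $\delta$ is a
transient. In particular, for some constant $C_0$,
\begin{equation}
|v(t)| \leq C_0\Big(1 + \sup_{t_0 \leq \tau \leq t}|f(\tau)|\Big).
\label{bibo}
\end{equation}
\end{fact}

The closed-loop equations are locally Lipschitz in the state, and depend on
time only through bounded measurable signals. Every initial state thus
gives a unique locally absolutely continuous solution on a maximal interval
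$[0,t_f)$, and the solution is unbounded if $t_f < \infty$. We work on this
interval until Lemma \ref{lem1} shows that $t_f = \infty$.

\bigskip
{\bf Contributions of this paper}. The contribution is a simpler proof,
organized around the single function
\begin{equation}
M(t) = 1 + \max_{0 \leq \tau \leq t}|x(\tau)|,
\label{M}
\end{equation}
which involves the plant state only. After the usual Lyapunov calculation,
the proof has three steps.
\begin{enumerate}
\item[(i)] All signals, and $\dot{x}$, are at most a constant times $M$.
This holds for output feedback too, since $bu = \dot{x} - Ax$ makes a
filter of $u$ into a filter of $x$.
\item[(ii)] The adaptive laws give $e/M \in L^2$, by one convolution
estimate.
\item[(iii)] By (i), a short moving average $\bar{x}$ of $x$ is within
$M/2$ of $x$. By (ii) and the minimum phase property, $|\bar{x}|$ is at
most $M/4$ plus a constant. Hence $M$ is bounded.
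\end{enumerate}

{\bf Paper organization}. Section 3 derives one error equation for the four
schemes. Section 4 carries out the Lyapunov calculation and steps
(i)--(iii), and Section 5 concludes.

\bigskip
{\bf Literature review}. The estimation error in (\ref{aux2}) descends from
the augmented error of Monopoli \cite{m74}. Global stability of schemes of
this kind was proved in \cite{m80}, \cite{nlv80}; see \cite{af21} for the
history. The later proofs each rest on some preparatory theory: \cite{na89}
(a calculus for comparing the growth rates of unbounded signals),
\cite{sb89} (regular signals, an output/input lemma for minimum phase
systems, the swapping lemma and a small-gain theorem), \cite{is96}
(exponentially weighted norms, a fictitious normalizing signal, two
swapping lemmas and the Bellman--Gronwall lemma), \cite{t03} (fictitious
filters and a feedback structure with small loop gain), and \cite{m90}
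(detectability of the frozen-parameter closed loop and output injection).
Designs with high-order tuners admit a Lyapunov analysis, as in the recent
paper \cite{ro26}, but they are different controllers. Further designs for
uncertain reference systems are given in \cite{t24b}.

The closest arguments to ours are those of Narendra and Annaswamy
\cite{na89} and of Sastry and Bodson \cite{sb89}, from which we take the
use of running suprema. The idea that a derivative bound allows a minimum
phase system to be inverted after fast smoothing is found in \cite{sb89},
\cite{is96}, \cite{t03}. Step (ii) is an integral form of the swapping idea
of Morse \cite{m80}, and step (iii) plays the role of the discrete-time key
technical lemma of Goodwin, Ramadge and Caines \cite{grc80}. The polynomial
division and the Lyapunov function used below are standard, and the
parametrization of the reference system is the idea of \cite{t24a}. What we
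have not seen elsewhere is the reduction of the whole analysis to
(\ref{M}), with the smoothing applied once, to the plant state.
Remark \ref{why} explains what this saves.

\section{State Feedback and Output Feedback Error Equations}

\subsection{Plant Identities}
Set $P(s) = \det(sI-A)$ and $N(s) = P(s)G(s)$. The plant (\ref{plant}) can
be written as
\[
S(D)\begin{bmatrix} x \\ u \end{bmatrix} =
\begin{bmatrix} 0 \\ y \end{bmatrix}, \qquad
S(s) = \begin{bmatrix} sI-A & -b \\ c & 0 \end{bmatrix}, \qquad
\det S(s) = N(s).
\]
The last column of the adjugate of $S(s)$ is $[q^T(s), P(s)]^T$ for some
polynomial vector $q(s)$. Applying the adjugate, that is, Cramer's rule, we
get
\begin{equation}
N(D)x = q(D)y, \qquad N(D)u = P(D)y
\label{cramer}
\end{equation}
for every input and every initial state.

Under (A1), {\it $N(s)$ is stable}. Indeed, its roots are the zeros of
$G(s)$ and the roots of $P(s)$ that cancel in $G = N/P$. By the Kalman
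decomposition, the latter are uncontrollable or unobservable eigenvalues of
$A$, and these have negative real parts.

\subsection{Parametrizations}
We show that, for either choice of $\omega_p$, there are a constant vector
$\beta_p$ and a transient $\delta_p$ such that
\begin{equation}
P_m(D)y = k_p u + \beta_p^T\omega_p + \delta_p.
\label{parp}
\end{equation}

{\bf State feedback}. Since $cA^ib = 0$ for $0 \leq i < n^*-1$, repeated
differentiation of $y = cx$ gives $P_m(D)y = k_p u + cP_m(A)x$, which is
(\ref{parp}).

\medskip
{\bf Output feedback}. Divide $\Lambda P_m$ by $P$ to get
$\Lambda P_m = QP + R$, with $Q$ monic of degree $n^*-1$ and
$\deg R \leq n-1$. As $N(s)$ is $k_p s^{n-n^*}$ plus lower order terms, we
can write
\[
QN = k_p\Lambda + \beta_1^T a, \qquad R = \beta_0\Lambda + \beta_2^T a
\]
with constant $\beta_0$, $\beta_1$, $\beta_2$. The filters satisfy
$\Lambda(D)\omega_1 = a(D)u$ and $\Lambda(D)\omega_2 = a(D)y$. Hence, by
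(\ref{cramer}),
\begin{multline*}
\Lambda(D)\big(P_m(D)y - k_p u - \beta_1^T\omega_1 - \beta_2^T\omega_2
- \beta_0 y\big) \\ = Q(D)\big(P(D)y - N(D)u\big) = 0,
\end{multline*}
which is again (\ref{parp}).

\medskip
{\bf Reference system}. These two calculations use neither (A1) nor
$k_p \neq 0$, but only that the relative degree is at least $n^*$. They
therefore apply to (\ref{ref}), with $\Lambda_e$ and $c_mA_m^{n^*-1}b_m$ in
place of $\Lambda$ and $k_p$. Since $u_m$ is an entry of $\omega_r$, we
obtain, for either choice of $\omega_r$,
\begin{equation}
P_m(D)y_m = \beta_r^T\omega_r + \delta_r
\label{parr}
\end{equation}
with a constant vector $\beta_r$ and a transient $\delta_r$.

\subsection{Estimation Error Equation}
Define $\theta^* = [-\beta_p^T, \beta_r^T]^T/k_p$ and
$\delta = e - k_p(\eta - \theta^{*T}\zeta)$. From (\ref{parp}),
(\ref{parr}), $P_m(D)\eta = u$ and $P_m(D)\zeta = \omega$, we have
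$P_m(D)\delta = \delta_p - \delta_r$, so $\delta$ is a transient.
Substituting $\eta = \theta^T\zeta - \xi$ and $e = \epsilon - \rho\xi$ into
the definition of $\delta$ yields, for all four schemes,
\begin{equation}
\epsilon = k_p\tilde{\theta}^T\zeta + \tilde{\rho}\,\xi + \delta, \qquad
\tilde{\theta} = \theta - \theta^*, \quad \tilde{\rho} = \rho - k_p.
\label{err}
\end{equation}

\section{Adaptive Control System Properties}
Throughout this section, (A1) and (A2) hold, and we fix any one of the four
schemes and any initial state.

\subsection{Adaptive Law Properties}
For $V = |k_p|\tilde{\theta}^T\Gamma^{-1}\tilde{\theta} +
\gamma^{-1}\tilde{\rho}^2$, the equations (\ref{law}) and (\ref{err}) and
the bound $m \geq 1$ give
\begin{equation}
\dot{V} = -\frac{2\epsilon(\epsilon-\delta)}{m^2}
\leq -\frac{\epsilon^2}{m^2} + \delta^2,
\label{Vdot}
\end{equation}
which has the following consequences.

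\begin{lem}
\label{lem1}
The closed-loop solution exists for all $t \geq 0$, with
$\theta, \rho \in L^\infty$ and $\epsilon/m, \dot{\theta} \in L^2$.
\end{lem}
{\bf Proof}: The transient $\delta$ is square integrable. Integrating
(\ref{Vdot}) shows that, on $[0,t_f)$, $\theta$ and $\rho$ are bounded and
$\epsilon/m$ is square integrable. So is $\dot{\theta}$, because
$|\dot{\theta}| \leq \|\Gamma\|\,|\epsilon|/m$. With $\theta$ viewed as a
given bounded function of time, the plant and filter states obey a linear
differential equation with bounded coefficients and bounded forcing. They
cannot escape in finite time, so $t_f = \infty$. \eop

\subsection{Closed-loop System Properties}
The function $M$ in (\ref{M}) is nondecreasing and at least $1$. By
(\ref{bibo}), if the input of a stable proper filter is at most a constant
times $M$, then so is its output. This gives step (i).

\begin{lem}
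\label{lem2}
There is a constant $K > 0$ such that each of $|\omega|$, $|u|$,
$|\dot{x}|$ and $m$ is at most $KM$ on $[0,\infty)$.
\end{lem}
{\bf Proof}: By (A2) and (\ref{bibo}), $\omega_r$ is bounded. A bound of
the required form holds for $x$ and $y$, and hence for $\omega_2$. For
$\omega_1$, put $\ell = b^T/(b^Tb)$, noting that $b \neq 0$. Then
$u = \ell(\dot{x} - Ax)$, so
\[
\Lambda(D)\omega_1 = a(D)\,\ell\,(DI-A)\,x.
\]
The operator on the right has degree at most $n-1 = \deg\Lambda$, and
(\ref{bibo}) applies with $f = x$. This proves the bound for $\omega$.
Since $\theta$ is bounded, it passes in turn to $u = \theta^T\omega$, to
$\dot{x} = Ax + bu$, to $\zeta$ and $\eta$, and to $\xi$ and $m$. \eop

\medskip
Step (ii) transfers the $L^2$ properties of Lemma \ref{lem1} to the
tracking error.

\begin{lem}
\label{lem3}
The tracking error satisfies $e/M \in L^2$.
\end{lem}
{\bf Proof}: Let $w$ be the impulse response of $W_m(s)$, so that
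$|w(t)| \leq C\exp(-\lambda t)$ for some $C, \lambda > 0$. Formula
(\ref{voc}), applied to $\zeta$ and $\eta$, gives
\[
\xi(t) = \int_0^t w(t-\tau)\big(\theta(t)-\theta(\tau)\big)^T
\omega(\tau)\,d\tau + \xi_0(t),
\]
where $\xi_0$ decays exponentially because $\theta$ is bounded. Using
$|\omega(\tau)| \leq KM(t)$ and then changing the order of integration, we
find
\begin{align*}
\frac{|\xi(t)|}{M(t)}
&\leq CK\int_0^t \exp(-\lambda(t-\tau))\int_\tau^t|\dot{\theta}(\sigma)|\,
d\sigma\,d\tau + |\xi_0(t)| \\
&\leq \frac{CK}{\lambda}\int_0^t \exp(-\lambda(t-\sigma))\,
|\dot{\theta}(\sigma)|\,d\sigma + |\xi_0(t)|.
\end{align*}
The convolution of an $L^1$ function with an $L^2$ function is in $L^2$, so
$\xi/M \in L^2$. The claim follows from
$|e|/M \leq K|\epsilon|/m + |\rho|\,|\xi|/M$. \eop

\medskip
Step (iii) now completes the proof of the theorem of \cite{t24a}.

\begin{thm}
\label{main}
Under Assumptions (A1) and (A2), let any of the four adaptive controllers
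(\ref{filters})--(\ref{law}) be applied to the plant (\ref{plant}), with
any initial conditions. Then the solution exists on $[0,\infty)$, all
closed-loop signals are bounded, $y - y_m \in L^2$, and
$\lim_{t\to\infty}(y(t)-y_m(t)) = 0$.
\end{thm}
{\bf Proof}: Existence was shown in Lemma \ref{lem1}. With $K$ from Lemma
\ref{lem2}, let $h = 1/(2K)$. Fix a smooth function $\varphi \geq 0$ with
compact support in $(0,h)$ and integral $1$, and define the moving average
\[
\bar{x}(t) = \int_0^h \varphi(\tau)\,x(t-\tau)\,d\tau, \qquad t \geq h.
\]

{\bf The average is close to the state}. On $[t-h,t]$ we have
$|\dot{x}| \leq KM(t)$, so
\begin{equation}
|x(t)-\bar{x}(t)| \leq hKM(t) = \tfrac{1}{2}M(t).
\label{half}
\end{equation}

{\bf The average is small}. Convolving the identity $N(D)x = q(D)y$ of
(\ref{cramer}) with $\varphi$ moves the derivatives from $y$ to $\varphi$:
\[
N(D)\bar{x} = f, \qquad f(t) = \int_0^h \psi(\tau)\,y(t-\tau)\,d\tau,
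\qquad \psi = q(D)\varphi.
\]
Since $y = y_m + e$, the Cauchy--Schwarz inequality gives
\[
|f(t)| \leq \|\psi\|_1\|y_m\|_\infty + \mu(t)M(t), \qquad
\mu(t) = \|\psi\|_2\Big(\int_{t-h}^t\frac{e^2(\tau)}{M^2(\tau)}\,
d\tau\Big)^{1/2},
\]
and $\mu(t) \to 0$ by Lemma \ref{lem3}. As $N(s)$ is stable and $f$ is
continuous, (\ref{bibo}) gives
$|\bar{x}(t)| \leq C_0(1+\sup_{h\leq\tau\leq t}|f(\tau)|)$. Choose
$t_1 \geq h$ such that $C_0\mu \leq 1/4$ on $[t_1,\infty)$. Because $f$ is
bounded on $[h,t_1]$ and $M$ is nondecreasing, there is a constant $C_1$
with
\begin{equation}
|\bar{x}(t)| \leq C_1 + \tfrac{1}{4}M(t), \qquad t \geq h.
\label{quarter}
\end{equation}

{\bf Signal boundedness}. Enlarge $C_1$ so that $C_1 \geq M(h)$. Then
(\ref{half}) and (\ref{quarter}) give $|x(t)| \leq C_1 + \frac{3}{4}M(t)$
for all $t \geq 0$. Taking the maximum over $[0,t]$, we get
$M(t) \leq 1 + C_1 + \frac{3}{4}M(t)$, that is,
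\[
M(t) \leq 4(1+C_1).
\]
By Lemmas \ref{lem1} and \ref{lem2}, the signals $x$, $\dot{x}$, $y$, $u$,
$\omega$, $\zeta$, $\xi$, $m$, $\theta$ and $\rho$ are bounded, and then so
are $e$, $\epsilon$, $\dot{\theta}$ and $\dot{\rho}$. Every filter is
stable and has a bounded input, so its state is bounded too.

\medskip
{\bf Output tracking}. Now $e \in L^2$ by Lemma \ref{lem3}, and
$\dot{e} = c\dot{x} - c_m(A_mx_m + b_mu_m)$ is bounded. We finish as in
\cite{t97}. The derivative $3e^2\dot{e}$ of $e^3$ is integrable, so $e(t)$
has a limit as $t \to \infty$. The limit is zero since $e \in L^2$. \eop

\begin{rem}
\label{why}
\rm
The basic obstacle in continuous-time MRAC is that the adaptive law
controls only a filtered version of $\tilde{\theta}^T\omega$. A proof that
recovers $\tilde{\theta}^T\omega$, $u$ or $\omega$ from a filtered version
must estimate the derivative of the regressor, treat its nonsmooth
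reference entries separately, and relate the sizes of several signals to
one another. The proof above recovers only $x$, whose derivative is
supplied by the plant equation, and one inequality for $M$ closes the loop.
For this reason it needs no regularity theory for the regressor, no state
model of the matched or frozen closed loop, no weighted norms or
Bellman--Gronwall estimate for boundedness, and no observer linking state
feedback to output feedback.
\hspace*{\fill} $\Box$
\end{rem}

\subsection{Extensions}
Two further statements under (A1) follow from the same proof.

\medskip
{\bf Traditional MRAC}. The reference system entered only through
(\ref{parr}) and the boundedness of $\omega_r$, $y_m$ and $\dot{y}_m$.
These properties also hold when $y_m = W_m(s)[r]$ and $\omega_r = r$ for a
given bounded measurable $r$. Hence the conclusions of Theorem \ref{main}
hold for the traditional state feedback and output feedback schemes with
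the adaptive laws (\ref{law}). This reproves the classical result to which
\cite{t24a} appeals.

\medskip
{\bf Other adaptive laws}. In Section 4.2, the form of (\ref{law}) was used
only to bound $\dot{\theta}$ and $\dot{\rho}$ at the end. So, with (A2),
any update law that produces a locally absolutely continuous $\theta$ and
the conclusions of Lemma \ref{lem1} gives bounded plant and filter signals
and asymptotic output tracking.

\section{Concluding Remarks}
We have proved the boundedness and tracking theorem of \cite{t24a} under
its original assumptions, for all four controllers and with the effect of
the initial conditions retained. Once the error equation and the Lyapunov
inequality are in hand, the analysis consists of a filter bound, a
convolution estimate and a moving average of the plant state. The relative
degree has no explicit role in these three steps, and the minimum phase
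assumption is used once, to obtain (\ref{quarter}). The paper treats
continuous-time single-input single-output plants; the discrete-time,
multivariable and nonlinear designs of \cite{t24b} are not considered.

\end{document}
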